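\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Kb}{\overline K}
\newcommand{\JL}{J_{\rm LQG}}

\begin{document}
\begin{frontmatter}

\title{Relaxed Input--Output-History Policy Gradient for Regular LQG Problems:\\
The Sharp Worst-Case Stationarity Exponent Is $-1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sadamoto and Tanaka proposed a policy gradient method (PGM) for linear quadratic Gaussian (LQG) control that optimizes a gain on a finite input--output history (IOH) after adding artificial noise of covariance $\epsilon I$. They state that its limit points $\Kb$ satisfy $\|\nabla J(\Kb)\|_F=\mathcal O(\epsilon)$ for the original cost $J$, under an eigenvalue assumption. We show that this assumption fails whenever the input matrix is nonzero, and we determine the rate that holds without it. For regular problems, in which process noise reaches every unit-circle mode, we prove $\|\nabla J(\Kb)\|_F=\mathcal O(\epsilon^{-1/2})$. No larger exponent holds for all regular problems. For each $m\ge2$ we construct a stable plant, with history length $2m$, and a fixed sparse initial gain from which $J(\Kb)$ tends to the LQG optimum as $\epsilon\to0$, while $\|\nabla J(\Kb)\|_F$ is at least of order $\epsilon^{-1/2+3/(2m)}$. The construction embeds totally positive matrices in the space of IOH gains. We also give a two-state plant and an open set of initial gains for which $\|\nabla J(\Kb)\|_F$ stays bounded away from zero.
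\end{abstract}

\end{frontmatter}

\section{Introduction}
The LQG cost $J$ is not coercive in the usual controller parameters, which obstructs the standard convergence proofs for policy gradient methods (PGMs). Sadamoto and Tanaka \cite{ST} address this in two steps. They write the controller as a static gain $K$ on the last $L$ inputs and outputs, and they add white noise of covariance $\epsilon I$ to the stored history. The relaxed cost is $J^\epsilon(K)=J(K)+\epsilon\gamma_K$ with $\gamma$ coercive. Gradient descent on $J^\epsilon$ therefore approaches points $\Kb$ with
\begin{equation}\label{basic}
\nabla J(\Kb)=-\epsilon\nabla\gamma_{\Kb}.
\end{equation}
Their main theorem concludes that $\|\nabla J(\Kb)\|_F$ is at most $\epsilon$ times a constant that depends on neither $\Kb$ nor $\epsilon$ \cite[Definition~3, Theorem~2]{ST}.

The constant in that proof is a bound on $\|\nabla\gamma\|_F$ over a sublevel set of $J^\epsilon$. This set grows as $\epsilon$ decreases, so the argument leaves the dependence on $\epsilon$ open. The theorem also imposes an eigenvalue assumption. We show that no plant with a nonzero input matrix satisfies it, and that the PGM reaches stationary points of $J^\epsilon$ without it. We then ask for the best exponent $s$ in a guarantee $\|\nabla J(\Kb)\|_F=\mathcal O(\epsilon^s)$. Our contributions are the following.

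First, we prove the guarantee with $s=-1/2$ for every regular problem, in particular whenever the process noise covariance is positive definite (Theorem~\ref{upper}). The proof uses a scaling identity that holds at stationary points of $J^\epsilon$.

Second, we show that no $s>-1/2$ is valid for all regular problems (Theorem~\ref{lower}). In our examples the cost converges to the LQG optimum as $\epsilon\to0$, yet the gradient diverges once $L\ge8$. The initial gain does not depend on $\epsilon$. It lies in a proper subspace, and the plant grows as the exponent approaches $-1/2$.

Third, we show that the $\mathcal O(\epsilon)$ rate also fails for two-state plants, with no sparsity requirement on the initial gain (Theorem~\ref{small}). For one such plant the gradient does not tend to zero from an open set of initial gains. For another it is at least of order $\epsilon^{1/4}$ at the global minimizers of $J^\epsilon$.

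\subsection*{Related Works}
With state feedback, the PGM converges globally \cite{Fazel}. With state-space output-feedback controllers, the LQG cost has suboptimal stationary points and can stay finite at the stability boundary \cite{TZL,ZPT}. In continuous time it has no suboptimal local minima at full order \cite{ZT}. These results concern the unrelaxed cost in other coordinates.

History gains for LQG control appear in \cite{Makdah}. Convergence up to a truncation error is proved in \cite{FTA} for gains restricted to a subspace determined by the Kalman filter. For unrestricted IOH gains and the relaxation above, the only stationarity estimate we know is that of \cite{ST}, and we know of no earlier lower bound.

Our main example reduces to approximating a matrix by an $LU$ product. That such an approximation problem may have no solution is known \cite{LRG}. We control the speed at which the factors diverge with the classical parametrization of totally positive matrices \cite{BFZ,FZ} and with an elementary form of geometric programming duality \cite{DPZ}.

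\subsection*{Notation}
We write $f\lesssim g$ or $f=\mathcal O(g)$ if $|f|$ is at most a constant times $g$. The constant may depend on the problem data and on a stated cost level, but not on $K$, $\epsilon$ or the step size. We write $f\asymp g$ if $f\lesssim g\lesssim f$. The $i$-th unit vector is $e_i$. For a matrix $S$, $S_{[j]}$ is the leading $j\times j$ block and $S_{:j}$ consists of the first $j$ columns. A \emph{posynomial} is a Laurent polynomial with positive coefficients, in positive variables. As in \cite{ST}, $\mathcal R_L(A,B):=[A^{L-1}B,\dots,B]$, the matrix $\mathcal O_L$ stacks $C,CA,\dots,CA^{L-1}$, and $\mathcal H_L(A,B,C)$ has $L\times L$ blocks equal to $CA^{i-j-1}B$ for $i>j$ and zero otherwise. Statement numbers in \cite{ST} refer to its arXiv version.

\section{LQG Problem}
Consider the plant and the strictly proper controller
\begin{align}
x(t+1)&=Ax(t)+Bu(t)+w(t), & y(t)&=Cx(t)+v(t),\label{plant}\\
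\xi(t+1)&=G\xi(t)+Hy(t), & u(t)&=F\xi(t),\label{ctrl}
\end{align}
where $w$ and $v$ are independent zero-mean white Gaussian noises with covariances $V_w\ge0$ and $V_v>0$. The cost $J$ is the steady-state value of $\E[y^\top Qy+u^\top Ru]$, with $Q,R>0$. Its infimum over stabilizing controllers of all orders is $\JL$. We fix a history length $L$.

\begin{assumption}\label{a1}
The pair $(A,B)$ is stabilizable, and $\mathcal O_L$ has full column rank.
\end{assumption}
\begin{assumption}[Regularity]\label{a2}
The matrix $[\lambda I-A,\ V_w]$ has full row rank whenever $|\lambda|=1$.
\end{assumption}
Assumption~\ref{a1} is taken from \cite{ST}. Assumption~\ref{a2} is the standard condition for a stabilizing Kalman filter to exist. All our examples have $V_w=I$ and so satisfy it.

\section{Preliminary}
\subsection{History Dynamics and the Relaxed Cost}
This subsection recalls the setting of \cite{ST}. Let $h(t)$ stack the last $L$ values of $u$, $y$, $w$ and $v$, each listed from oldest to newest. Let $z=\Gamma h$ be the $(u,y)$ part. A coordinate that stores a value from time $t-\ell$ has \emph{lag} $\ell$. By \cite[Lemma~1]{ST}, the plant is reproduced by
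\begin{equation}\label{hist}
h(t+1)=\Theta h(t)+\Pi_uu(t)+\Pi_dd(t),\qquad y(t)=\Psi h(t)+v(t),\qquad \Theta:=\mathcal S+\Pi_y\Psi .
\end{equation}
Here $d=(w,v)$ has covariance $V_d$. The shift $\mathcal S$ moves lag $\ell$ to lag $\ell+1$ and discards lag $L$. The matrices $\Pi_u$ and $\Pi_y$ write into the lag-one coordinates of $u$ and $y$. The matrix $\Pi_d$ writes $w$ and $v$ into their lag-one coordinates and adds $\Pi_yv$. With $M:=A^L(\mathcal O_L^\top\mathcal O_L)^{-1}\mathcal O_L^\top$,
\begin{equation}\label{Psi}
\Psi:=C\,[\,\mathcal R_L(A,B)-M\mathcal H_L(A,B,C),\ \ M,\ \ \mathcal R_L(A,I)-M\mathcal H_L(A,I,C),\ \ -M\,].
\end{equation}
An IOH gain is a law $u=Kz$. Put $\Theta_K:=\Theta+\Pi_uK\Gamma$, and let $\mathbb K$ be the set of gains for which $\Theta_K$ is Schur stable. As in \cite{ST}, we assume throughout that Assumption~\ref{a1} holds and that $\mathbb K\ne\emptyset$.

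The relaxation adds independent white noise $\delta(t)\sim\mathcal N(0,\epsilon I)$, $0<\epsilon\le1$, to the state equation in \eqref{hist}. For $K\in\mathbb K$, put $Q_K:=\Psi^\top Q\Psi+\Gamma^\top K^\top RK\Gamma$ and $V:=\Pi_dV_d\Pi_d^\top+\epsilon I$, and define
\begin{equation}\label{lyap}
\Phi_K=\Theta_K^\top\Phi_K\Theta_K+Q_K,\qquad Y_K=\Theta_KY_K\Theta_K^\top+V,\qquad X_K=\Theta_KX_K\Theta_K^\top+I .
\end{equation}
The relaxed cost is $J^\epsilon=J+\epsilon\gamma$, where $\gamma_K:=\tr\Phi_K$ is the cost incurred when $d=0$ and $\delta$ has covariance $I$. By \cite[Lemma~4 and Appendix~I]{ST},
\begin{equation}\label{grad}
\nabla J^\epsilon(K)=2W_KY_K\Gamma^\top,\qquad\nabla\gamma_K=2W_KX_K\Gamma^\top,\qquad W_K:=RK\Gamma+\Pi_u^\top\Phi_K\Theta_K .
\end{equation}

\subsection{PGM}
Given $K_0\in\mathbb K$, let $q$ be the supremum of $\|\nabla^2J^\epsilon\|$ over $\{K\in\mathbb K: J^\epsilon(K)\le J^\epsilon(K_0)\}$. The PGM of \cite{ST} is
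\begin{equation}\label{pgm}
K_{i+1}=K_i-\alpha\nabla J^\epsilon(K_i),\qquad 0<\alpha<2/q .
\end{equation}
\begin{definition}
A \emph{PGM limit from $K_0$} is any limit point $\Kb$ of \eqref{pgm}, for any such $\alpha$.
\end{definition}

\begin{lem}\label{conv}
For $K\in\mathbb K$ we have $\tr X_K\lesssim1+\gamma_K$ and $\tr Y_K\lesssim1+J^\epsilon(K)$. Every sublevel set of $J^\epsilon$ is compact. The segments between consecutive iterates of \eqref{pgm} lie in $\{J^\epsilon\le J^\epsilon(K_0)\}$. PGM limits exist and are stationary points of $J^\epsilon$.
\end{lem}

In \cite{ST}, compactness is derived from Assumption~4 there, which has no other use. That assumption requires that, at each point of $\partial\mathbb K$, no unit-circle eigenvalue of $\Theta_K$ splits when $K$ is perturbed. Lemma~\ref{conv} makes it unnecessary, and the next lemma shows that it must be dropped.

\begin{lem}\label{vac}
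If $B\neq0$, then Assumption~4 of \cite{ST} does not hold.
\end{lem}
\begin{proof}[Proofs] See \ref{appA}. \end{proof}

\section{Upper Bound}
By \eqref{basic}, the rate $\mathcal O(\epsilon)$ is correct as long as $\Kb$ stays in a fixed compact subset of $\mathbb K$. This is the case for global minimizers of $J^\epsilon$ when $J$ has a minimizer $K_\star\in\mathbb K$, because then $\gamma_{\Kb}\le\gamma_{K_\star}$. In general, a bound on the cost gives only $\tr\Phi_{\Kb}\lesssim1/\epsilon$. Stationarity forces the state to have small variance in the directions where $\Phi_{\Kb}$ is large.

\begin{lem}\label{virial}
Impose Assumption~\ref{a2} and fix $c>0$. If $\nabla J^\epsilon(\Kb)=0$ and $J^\epsilon(\Kb)\le c$, then $\tr(\Phi_{\Kb}Y_{\Kb})\lesssim1$.
\end{lem}
\begin{proof} See \ref{appB}. \end{proof}

\begin{theo}\label{upper}
Impose Assumptions~\ref{a1} and \ref{a2}, and fix $c>0$. For $\epsilon\in(0,1]$, every stationary point $\Kb$ of $J^\epsilon$ with $J^\epsilon(\Kb)\le c$ satisfies
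\begin{equation}\label{ub}
\|\nabla J(\Kb)\|_F\lesssim\epsilon^{1/2}(1+\gamma_{\Kb})\lesssim\epsilon^{-1/2}.
\end{equation}
In particular, \eqref{ub} holds for every PGM limit from a fixed $K_0\in\mathbb K$.
\end{theo}
\begin{proof}
Drop the subscript $\Kb$ from $\Phi$, $X$, $Y$ and $\gamma$. We have $\|R^{1/2}\Kb\Gamma X^{1/2}\|_F^2\le\gamma$ and $\|\Phi\|\le\gamma$. Since $Y\ge\epsilon X$, Lemma~\ref{virial} gives $\|\Phi^{1/2}\Theta_{\Kb}X^{1/2}\|_F^2\le\tr(\Phi X)\lesssim1/\epsilon$. By \eqref{grad} and Lemma~\ref{conv},
\[
\|\nabla\gamma\|_F\lesssim\gamma^{1/2}(1+\epsilon^{-1/2})\|X\|^{1/2}\lesssim\epsilon^{-1/2}(1+\gamma).
\]
Now use \eqref{basic} and $\epsilon\gamma\le c$. For PGM limits, take $c=J(K_0)+\gamma_{K_0}$.
\end{proof}

\section{Lower Bounds}
\subsection{Sharpness of the Exponent}
\begin{theo}\label{lower}
Let $m\ge2$ and $L=2m$. There are a plant satisfying Assumptions~\ref{a1} and \ref{a2}, with $A$ nilpotent and $V_w,V_v,Q,R$ identity matrices, and a gain $K_0\in\mathbb K$ with the following property. For all sufficiently small $\epsilon$, every PGM limit $\Kb$ from $K_0$ satisfies
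\[
J(\Kb)-\JL\lesssim\epsilon^{1/m},\qquad\|\nabla J(\Kb)\|_F\gtrsim\epsilon^{-\frac12+\frac3{2m}} .
\]
\end{theo}

In the construction, the controller must replay measurements in reverse order. The oldest ones leave its window before they are needed, so it has to carry them in its earlier inputs. The initial gain confines the PGM to a region where one of them is carried with amplitude $\mathcal O(\Delta^{m-1})$, with $\Delta$ the distance to the optimum. Two such stages in series make the gradient large.

\paragraph{The plant}
Let $P$ be the $m\times m$ matrix with ones on the antidiagonal and zeros elsewhere. Put
\[
S_\star:=\begin{bmatrix}P&0\\P&P\end{bmatrix},\qquad
\beta_{ij}:=\begin{cases}4\,(S_\star)_{ij},&j\ge i,\\ 2(2L+3)\,(S_\star)_{ij},&j<i.\end{cases}
\]
Let $S'_\star$ be $2L+1$ times the strictly lower triangular part of $S_\star$. For each $j=1,\dots,L$ the plant has an input $u_j$ and two delay lines,
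\begin{align*}
x_{j,s}(t+1)&=x_{j,s-1}(t)+w_{j,s}(t), && s=j-L,\dots,L+1, && x_{j,j-L-1}:=0,\\
x'_{j,s}(t+1)&=x'_{j,s-1}(t)+w'_{j,s}(t), && s=j+1,\dots,L+1, && x'_{j,j}:=u_j .
\end{align*}
For each $j$ it also has four outputs. They measure, with independent unit noise, the quantities
\[
x_{j,j-L},\qquad x_{j,j},\qquad x_{j,L+1},\qquad x'_{j,L+1}-\textstyle\sum_k\beta_{jk}x_{k,L+1}.
\]
We call the first two outputs $a_j$ and $a'_j$. In the absence of noise and input, $L$ samples of the first three outputs determine every $x_{j,s}$, and the fourth then determines every $x'_{j,s}$. Since $A$ is nilpotent, Assumption~\ref{a1} holds.

\paragraph{An invariant subspace}
Give $x_{j,s}$ and $x'_{j,s}$ the \emph{stage} $s$, and their process noises the stage $s-1$. Give $u_j$ the stage $j$. Give the four outputs and their noises the stages $j-L$, $j$, $L+1$ and $L+1$. The \emph{grade} of a coordinate of $h$ is its stage plus its lag. Let $\mathcal G$ be the space of gains whose $i$-th row uses only coordinates of grade $i$, for each $i$.

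A \emph{batch} is the family of signal values for which time minus stage equals a given integer. Under $K\in\mathcal G$ the batches are independent and identically distributed, and $J$ is the cost of one batch. We use the batch in which time equals stage. The input $u_i$ then sees $u_j$ and $a'_j$ for $j<i$, and $a_j$ for $j\ge i$. Thus $K\in\mathcal G$ amounts to
\[
u=K_uu+K_aa+K_{a'}a',
\]
with $K_a$ upper triangular and $K_u,K_{a'}$ strictly lower triangular. Hence $u=Sa+S'a'$, where
\begin{equation}\label{LU}
S=(I-K_u)^{-1}K_a,\qquad S'=(I-K_u)^{-1}K_{a'} .
\end{equation}
The first equation is an $LU$ factorization. Conversely, any $S$ with nonzero leading minors and any strictly lower triangular $S'$ determine a gain in $\mathcal G$, smoothly. Put $D:=S-S_\star$, $D':=S'-S'_\star$ and $\Delta^2:=\|D\|_F^2+\|D'\|_F^2$.

\begin{lem}\label{graded}
If $K\in\mathcal G$, then $\Theta_K$ is nilpotent, $\nabla J^\epsilon(K)\in\mathcal G$, and
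\begin{equation}\label{Jform}
J(K)-\JL=\sum_{i,j}\big(4D_{ij}^2+4D_{ij}D'_{ij}+2(L+2)(D'_{ij})^2\big)\asymp\Delta^2 .
\end{equation}
\end{lem}
\begin{proof} See \ref{appC}. \end{proof}

\paragraph{A totally positive trap}
We use the following classical facts; see \cite{BFZ} and \cite[Lemmas~1, 6, 7]{FZ}. There are indices $i_1,\dots,i_{m(m-1)/2}$ such that the $m\times m$ matrix $U(\theta):=\prod_l(I+\theta_le_{i_l}e_{i_l+1}^\top)$ has these properties.
\begin{enumerate}
\item[(P1)] The set $\mathcal U:=\{U(\theta):\theta_l>0\text{ for all }l\}$ of totally positive upper unitriangular matrices is open among the upper unitriangular matrices.
\item[(P2)] Every minor of $U(\theta)$ is a polynomial in $\theta$ with nonnegative coefficients.
\item[(P3)] Each \emph{corner minor}, formed by the first $i$ rows and last $i$ columns, is a monomial. Every $\theta_l$ divides at least one corner minor.
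\end{enumerate}
The entry $U(\theta)_{ij}$ is homogeneous of degree $j-i$, and the superdiagonal entries add up to $\sum_l\theta_l$. So if a sequence in $\mathcal U$ converges, its parameters are bounded. If the limit has nonzero corner minors, (P3) also bounds the parameters away from zero, and the limit lies in $\mathcal U$.

Fix a small $r>0$, depending only on $m$, and let $\mathcal G_r:=\{K\in\mathcal G:J(K)\le\JL+r^2\}$. Split $S$ into $m\times m$ blocks $S^{kl}$, and put
\[
Z:=S^{21}(S^{11})^{-1},\qquad\hat S:=S^{22}-ZS^{12}.
\]
On $\mathcal G_r$, both $S^{11}P$ and $\hat SP$ are close to $I$. They therefore have unique smooth factorizations
\begin{equation}\label{fact}
S^{11}P=M_1U_1,\qquad\hat SP=M_2U_2,
\end{equation}
with $M_k$ lower triangular and $U_k$ upper unitriangular. Define
\[
\mathcal D:=\{K\in\mathcal G_r:\ U_1,U_2\in\mathcal U\}.
\]

\begin{lem}\label{trap}
The set $\mathcal D$ is open and closed in $\mathcal G_r$, and $\inf_{\mathcal D}J=\JL$.
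\end{lem}
\begin{proof}
Openness follows from (P1). On $\mathcal G_r$ the matrix $S$ is close to $S_\star$, hence invertible. By \eqref{LU}, the diagonal of $K_a$ has no zero entry, so all leading minors of $S$ are nonzero. By \eqref{fact}, this is equivalent to all corner minors of $U_1$ and $U_2$ being nonzero. Hence $\mathcal D$ is closed. Finally, take $M_k=I$, $U_k=U(\theta)$, $S^{12}=0$, $S^{21}=P$ and $S'=S'_\star$, and let $\theta\to0$ through positive values.
\end{proof}

\begin{lem}\label{steep}
On $\mathcal D$ we have $\|\nabla\gamma_K\|_F\gtrsim\Delta^{-3(m-1)}$.
\end{lem}
\begin{lem}\label{where}
If $K\in\mathcal D$, $\nabla J^\epsilon(K)=0$ and $J^\epsilon(K)\le\JL+r^2$, then $\Delta^2\lesssim\epsilon^{1/m}$.
\end{lem}
\begin{proof}[Proofs] See \ref{appD} and \ref{appE}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose any $K_0\in\mathcal D$ with $J(K_0)<\JL+r^2$. For small $\epsilon$ we have $J^\epsilon(K_0)\le\JL+r^2$. By Lemmas~\ref{conv} and \ref{graded}, the polygonal path through the iterates lies in the closed set $\mathcal G_r$. By Lemma~\ref{trap}, the path and its limit points lie in $\mathcal D$. Lemma~\ref{where} and \eqref{Jform} give the cost estimate. By \eqref{basic} and Lemma~\ref{steep},
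\[
\|\nabla J(\Kb)\|_F\gtrsim\epsilon\,\Delta^{-3(m-1)}\gtrsim\epsilon^{1-\frac{3(m-1)}{2m}}=\epsilon^{-\frac12+\frac3{2m}}.\qedhere
\]
\end{proof}

\subsection{Open Sets of Initial Gains and Global Minimizers}
The initial gains above lie in the proper subspace $\mathcal G$, and we do not claim that the limits are local minimizers in $\mathbb K$. The next result has neither restriction, but its rates are weaker. Let $L=1$ and
\begin{equation}\label{two}
A=\begin{bmatrix}1/2&0\\0&-1/2\end{bmatrix},\qquad B=\beta\begin{bmatrix}1&\tau\\1&-\tau\end{bmatrix},\qquad C=V_w=V_v=Q=R=I_2 .
\end{equation}
For $\beta\neq0$ this plant is stable and controllable.

\begin{theo}\label{small}
There are $\beta,\tau_0>0$ such that the following hold for \eqref{two}.
\begin{enumerate}
\item[a)] Let $0<|\tau|\le\tau_0$. Then $\JL$ is attained in $\mathbb K$. Nevertheless, for each $K_0$ in a nonempty open set and all sufficiently small $\epsilon$, every PGM limit from $K_0$ satisfies $\|\nabla J(\Kb)\|_F\gtrsim1$.
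\item[b)] Let $\tau=0$. For all sufficiently small $\epsilon$, every global minimizer $\Kb$ of $J^\epsilon$ satisfies $\|\nabla J(\Kb)\|_F\gtrsim\epsilon^{1/4}$.
\end{enumerate}
\end{theo}
\begin{proof} See \ref{appF}. \end{proof}

\section{Conclusion}
Over regular LQG problems and arbitrary stabilizing initial gains, the best stationarity exponent for the relaxed IOH policy gradient method is $-1/2$. Reducing the artificial noise can drive the cost to its optimum and the gradient to infinity at once. We have not determined whether the gradient can diverge from an open set of initial gains for a regular problem, or what the sharp exponent is without Assumption~\ref{a2}.

\appendix

\section{Proofs of Lemmas~\ref{conv} and \ref{vac}}\label{appA}
\emph{Lemma~\ref{conv}.} In the relaxed closed loop, each coordinate of $h$ is a past value of $u$, $y$, $w$ or $v$ plus at most $L$ entries of $\delta$. Since $Q,R>0$, the cost bounds the variances of $u$ and $y$. This gives both trace bounds.

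Next, $\gamma_K\ge\tr Q_K\ge\lambda_{\min}(R)\|K\|_F^2$. If $\psi$ is a unit left eigenvector of $\Theta_K$ for the eigenvalue $\lambda$, then \eqref{lyap} gives $(1-|\lambda|^2)\psi^*X_K\psi=1$. So a bound on $\gamma_K$ bounds $K$ and keeps the spectral radius of $\Theta_K$ away from one. As $J^\epsilon\ge\epsilon\gamma$, the sublevel sets are compact.

As long as the segment $K_i-s\nabla J^\epsilon(K_i)$, $0\le s\le\alpha$, remains in the initial sublevel set, the cost on it is at most
\[
J^\epsilon(K_i)-s(1-qs/2)\|\nabla J^\epsilon(K_i)\|_F^2 .
\]
Hence the segment cannot leave that set. Summing over $i$ gives $\nabla J^\epsilon(K_i)\to0$. This last step is the descent argument of \cite[Appendix~I]{ST}.

\medskip
\emph{Lemma~\ref{vac}.} The matrix $\Theta_K$ is block triangular. One diagonal block is nilpotent, and the other is $\Gamma\Theta\Gamma^\top+\Gamma\Pi_uK$. Since $B\ne0$ and $(A,C)$ is observable, some input impulse produces a nonzero output. It first yields a nonzero $z$ whose $y$ part is zero, and later one whose $y$ part is nonzero. So the reachable subspace of $(\Gamma\Theta\Gamma^\top,\Gamma\Pi_u)$ has dimension at least two. The unreachable eigenvalues are stable, because $\mathbb K\neq\emptyset$.

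By Heymann's lemma and single-input pole placement, there is a continuous family $K(s)$ whose reachable eigenvalues are $1-s$, $1-2s$, and otherwise zero. Then $K(0)\in\partial\mathbb K$, and its double eigenvalue $1$ splits for $s>0$. \qed

\section{Proof of Lemma~\ref{virial}}\label{appB}
Write $K=\Kb$, $\Phi=\Phi_K$ and $Y=Y_K$.

\textbf{[Step (a)]: $\tr(\Pi_y^\top\Phi\Pi_y)\lesssim1$.} Separating the noise history in $y=\Psi h+v$ gives
\[
\mathsf a\,y=\mathsf b\,u+\varsigma,\qquad\varsigma=\mathsf n\,w+\mathsf n_v\,v,
\]
where the coefficients are matrix polynomials in $\mathsf z^{-1}$. This relation holds along all trajectories of \eqref{plant}. Therefore $\mathsf n_v=\mathsf a$, $\mathsf n(\mathsf z)(\mathsf zI-A)=\mathsf a(\mathsf z)C$ and $\mathsf b=\mathsf nB$.

Suppose the spectral density of $\varsigma$ has a null vector $\zeta\ne0$ at some $|\lambda|=1$. Then $\zeta^*\mathsf a(\lambda)=0$, and the row $\zeta^*\mathsf n(\lambda)$ annihilates both $V_w$ and $\lambda I-A$. By Assumption~\ref{a2} this row is zero, so $\zeta^*\mathsf b(\lambda)=0$. The square system formed by $\mathsf ay=\mathsf bu$ and $u=Kz$ is thus singular at $\lambda$. It has a nonzero solution proportional to $\lambda^t$, which contradicts $K\in\mathbb K$.

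Hence the spectral density of $\varsigma$, which does not depend on $K$, is uniformly positive definite. The closed-loop map from $\varsigma$ to $(Q^{1/2}y,R^{1/2}u)$ has squared $H_2$ norm $\tr Q+\tr(\Pi_y^\top\Phi\Pi_y)$. This quantity is therefore $\mathcal O(J(K))=\mathcal O(1)$.

\textbf{[Step (b)]: A scaling identity.} Let $N$ be the diagonal matrix of lags. Then $N\mathcal S-\mathcal SN=\mathcal S$, and $N$ fixes $\Pi_u$, $\Pi_y$ and $\Pi_d$. Hence
\begin{equation}\label{comm}
\Theta_K=(N\Theta_K-\Theta_KN)+\Pi_uK\Gamma N+\Pi_y\Psi N .
\end{equation}
Put $\Lambda:=\Phi\Theta_KY$ and $T:=\tr(\Phi Y)$. For the trace inner product, \eqref{lyap} gives
\begin{align*}
\langle\Theta_K,\Lambda\rangle&=T-\tr(Q_KY),\\
\langle N\Theta_K-\Theta_KN,\Lambda\rangle&=\tr\big(N\Phi(Y-V)\big)-\tr\big(N(\Phi-Q_K)Y\big)=\tr(NQ_KY)-\tr(\Phi VN).
\end{align*}
By \eqref{grad}, stationarity means $\Pi_u^\top\Lambda\Gamma^\top=-RK\Gamma Y\Gamma^\top$. Since $N$ preserves the range of $\Gamma^\top$,
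\[
\langle\Pi_uK\Gamma N,\Lambda\rangle=-\tr(N\Gamma^\top K^\top RK\Gamma Y).
\]
Pairing \eqref{comm} with $\Lambda$ now yields
\[
T=\tr(Q_KY)+\tr(N\Psi^\top Q\Psi Y)-\tr(\Phi VN)+\tr(N\Psi^\top\Pi_y^\top\Phi\Theta_KY).
\]
The first term is at most $c$, and the second is $\mathcal O(1)$ by Lemma~\ref{conv}. Also $\tr(\Phi VN)\ge0$, because $VN=\Pi_dV_d\Pi_d^\top+\epsilon N\ge0$. By Step~(a) and Lemma~\ref{conv}, the last term is at most
\[
\|\Phi^{1/2}\Pi_y\|_F\,\|\Phi^{1/2}\Theta_KY^{1/2}\|_F\,\|Y^{1/2}N\Psi^\top\|\lesssim T^{1/2}.
\]
Thus $T\lesssim1+T^{1/2}$, and so $T\lesssim1$. \qed

\section{Proof of Lemma~\ref{graded}}\label{appC}
The matrices $A$ and $B$ raise the stage by one, and $C$ preserves it. In particular, $\mathcal O_L^\top\mathcal O_L$ is block diagonal by stage. By \eqref{Psi}, the row of $\Psi$ for an output of stage $s$ uses only coordinates of grade $s$. So for $K\in\mathcal G$ the matrix $\Theta_K$ raises the grade by one and is nilpotent. The matrices $Q_K$ and $V$ are block diagonal by grade, and by \eqref{lyap} so are $\Phi_K$ and $Y_K$. Row $i$ of $W_KY_K$ is therefore supported on grade $i$. This proves $\nabla J^\epsilon(K)\in\mathcal G$.

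Now take any stabilizing controller \eqref{ctrl}, and put $\vartheta_i:=\sum_j\beta_{ij}x_{j,L+1}$. The $i$-th output of the fourth kind equals $u_i-\vartheta_i$ plus noise independent of both terms. The other outputs do not depend on $u$. Since $u_i^2+(u_i-\vartheta_i)^2=2(u_i-\vartheta_i/2)^2+\vartheta_i^2/2$, the cost is a constant plus $2\sum_i\E(u_i-\vartheta_i/2)^2$.

The input $u_i$ is a linear function of the earlier outputs of the uncontrolled plant. Among these, only $a$ and $a'_1,\dots,a'_{i-1}$ belong to the batch of $\vartheta_i$, and different batches are independent. Therefore
\[
J=\text{const}+2\sum_i\E(u_i-u_i^\star)^2,\qquad u_i^\star:=\tfrac12\E[\vartheta_i\mid a,a'_1,\dots,a'_{i-1}].
\]
The law $u^\star$ is a finite impulse response controller, so the constant is $\JL$.

The pair $(a_j,a'_j)$ has covariance $\left[\begin{smallmatrix}2&1\\1&L+2\end{smallmatrix}\right]$, and its covariance with $x_{j,L+1}$ is $(1,L+1)$. The estimate of $x_{j,L+1}$ is thus $a_j/2$ given $a_j$, and $(a_j+(2L+1)a'_j)/(2L+3)$ given both. Different $j$ are independent. Hence $u^\star=S_\star a+S'_\star a'$, and \eqref{Jform} follows. \qed

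\section{Proof of Lemma~\ref{steep}}\label{appD}
\textbf{[Step (a)]: A formula for $\gamma$.} Set $d=0$ and let $\delta$ have covariance $I$. Let $h^0$ be the stationary solution of $h^0(t+1)=\Theta h^0(t)+\delta(t)$, which does not depend on $K$. Then $h-h^0$ is the history of the noise-free plant driven by $u$. In that plant only the outputs of the fourth kind are nonzero, and within a batch they equal $u$. Hence
\begin{equation}\label{gam}
\gamma_K=2\,\E\|u\|^2+2\,\E[u^\top b]+\text{const},
\end{equation}
where the Gaussian vector $b$ and the constant do not depend on $K$.

Each stored copy of $u_j$, $a_j$ or $a'_j$ equals a base value plus the entries of $\delta(1),\delta(2),\dots$ that it has received. The base value of $u_j$ is $u_j$ itself. That of $a_j$ is its copy in $h^0(1)$, and that of $a'_j$ is its entry of $\Psi h^0(j)$. Call the last two $a^0_j$ and $a'^0_j$. They do not depend on $K$, and they contribute $Sa^0+S'a'^0$ to $u$.

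Fix $j\in\{1,\dots,L-1\}$, and let the subscripts $-$ and $+$ denote the index sets $\{1,\dots,j\}$ and $\{j+1,\dots,L\}$. The noise $\delta(j)$ adds independent standard Gaussian vectors $\delta^j_u,\delta^j_a,\delta^j_{a'}$ to the stored $u_-,a_+,a'_-$. These increments persist for as long as the copies are stored. They leave $u_-$ unchanged and change $u_+$ by
\[
(I-K_{u,++})^{-1}\big(K_{u,+-}\delta^j_u+K_{a,++}\delta^j_a+K_{a',+-}\delta^j_{a'}\big).
\]
Put $Z_j:=(I-K_{u,++})^{-1}K_{u,+-}$. The last $L-j$ rows of $(I-K_u)S=K_a$ give
\begin{equation}\label{rows}
(I-K_{u,++})^{-1}[K_{a,+-},\ K_{a,++}]=[S_{+-},\ S_{++}]-Z_j[S_{--},\ S_{-+}].
\end{equation}
The same identity holds for $K_{a'}$ and $S'$. Since $K_{a,+-}=0$, we get $Z_j=S_{+-}S_{[j]}^{-1}$. The change in $u_+$ is therefore $Z_j\eta^j+S_{++}\delta^j_a+S'_{+-}\delta^j_{a'}$, where
\[
\eta^j:=\delta^j_u-S_{-+}\delta^j_a-S'_{--}\delta^j_{a'} .
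\]
The matrix $S_{:j}S_{[j]}^{-1}$ stacks $I$ over $Z_j$. Summing over $j$, we obtain
\begin{equation}\label{u}
u=\sum_{j=1}^{L-1}S_{:j}S_{[j]}^{-1}\eta^j+\hat u .
\end{equation}
Here $\hat u$ is a combination of $K$-independent Gaussian variables with coefficients affine in $(S,S')$. The vectors $\eta^j$ are mutually independent.

\textbf{[Step (b)]: Two small pivots.} Let $p_1$ and $p_2$ be the top left entries of $S^{11}$ and $\hat S$. By \eqref{fact}, $p_k=(M_k)_{11}(U_k)_{1m}$. The parameters of $U_k$ add up to the sum of its superdiagonal entries, which is $\mathcal O(\Delta)$. Since $(U_k)_{1m}$ is a monomial of degree $m-1$ in them,
\begin{equation}\label{piv}
0<p_k\lesssim\Delta^{m-1},\qquad k=1,2 .
\end{equation}

\textbf{[Step (c)]: A steep direction.} From now on, $\pm$ refers to $j=m$. Let $\zeta\in\mathbb R^m$ be the stored copy of $u_-$ at time $m+1$. Then $\zeta-u_-$ has variance $\mathcal O(1)$. For $j\le m$, the lower half of $S_{:j}$ is $Z$ times its upper half. For $j>m$, $\eta^j$ is independent of $\zeta$. So \eqref{u} gives
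\begin{equation}\label{uplus}
u_+=Z\zeta+(\text{a vector of variance }\mathcal O(1))+(\text{a centered vector independent of }\zeta).
\end{equation}

Put $g:=\hat Se_1$ and $\mu:=Z^\top g$. The vectors $g$, $\mu$ and $S^{11}e_1$ are all $e_m+\mathcal O(r)$. By \eqref{u}, the coefficient of the scalar $\delta^1_u$ in $\mu^\top\zeta$ is $\mu^\top S^{11}e_1/p_1+\mathcal O(1)$. For small $r$, therefore, $\nu^2:=\E(\mu^\top\zeta)^2\ge1/(4p_1^2)$.

Add $s\mu^\top$ to the first $m$ entries of row $m+1$ of $K_u$. This leaves $u_-$ and $\zeta$ unchanged, and it changes $u_+$ by $s(\mu^\top\zeta)(I-K_{u,++})^{-1}e_1$. By \eqref{rows}, $\hat S=(I-K_{u,++})^{-1}K_{a,++}$, so $(I-K_{u,++})^{-1}e_1=g/p_2$. From \eqref{gam} and \eqref{uplus},
\[
\frac{d\gamma}{ds}\Big|_{s=0}=\frac1{p_2}\E\big[(4g^\top u_++2g^\top b_+)\,\mu^\top\zeta\big]=\frac{4\nu^2+\mathcal O(\nu)}{p_2}.
\]
For small $r$, $\nu$ is large by \eqref{piv}, and the right side is $\gtrsim p_1^{-2}p_2^{-1}$. Since $\|\mu\|\lesssim1$, the claim follows from \eqref{piv}. \qed

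\section{Proof of Lemma~\ref{where}}\label{appE}
We approximate $J^\epsilon-\JL$ by a posynomial and apply the following lemma.

\begin{lem}\label{posy}
For every finite set $\mathcal A$ of exponent vectors there is $\kappa>0$ with the following property. If $\mathcal F(\theta)=\sum_{k\in\mathcal A}c_k\theta^k$ has positive coefficients and $\|(\theta_l\partial_l\mathcal F(\theta))_l\|\le\kappa\mathcal F(\theta)$ at a positive point $\theta$, then $\mathcal F(\theta)\le\kappa^{-1}\inf\mathcal F$.
\end{lem}
\begin{proof}
Let $\pi_k:=c_k\theta^k/\mathcal F(\theta)$ and $\mathcal A':=\{k:\pi_k\ge\kappa\}$. The hypothesis says that $\|\sum_k\pi_kk\|\le\kappa$. So the convex hull of $\mathcal A'$ is within $\mathcal O(\kappa)$ of the origin. There are finitely many subsets of $\mathcal A$, so for small $\kappa$ this hull contains the origin. For any positive $\theta'$, some $k\in\mathcal A'$ then satisfies $\langle k,\log\theta'-\log\theta\rangle\ge0$. Hence $\mathcal F(\theta')\ge c_k\theta^k\ge\kappa\mathcal F(\theta)$.
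\end{proof}

Let $\theta$ collect the parameters of both $U_1$ and $U_2$. Let $\omega$ collect the free entries of $M_1-I$, $M_2-I$, $S^{12}$, $S^{21}-P$ and $D'$. Then $(S,S')$ is a smooth function of $(\theta,\omega)$ near the origin, and $\Delta\asymp\|\theta\|+\|\omega\|$ for $\theta>0$. For $\theta>0$ the gain is also smooth in $(\theta,\omega)$. So all derivatives of $J^\epsilon$ in these variables vanish at a stationary point.

\textbf{[Step (a)]: The regularizer.} Put $E_{k,i}:=(U_kP)_{[i]}$ for $k=1,2$ and $1\le i<m$. Let $\psi(\theta)$ list the entries of all the $E_{k,i}^{-1}$. By Cramer's rule, (P2) and (P3), each nonzero entry is a posynomial up to sign. Hence $\|\theta_l\partial_l\psi\|\lesssim\|\psi\|$. Also $\|\psi\|\ge1/(U_1)_{1m}\gtrsim1/\Delta$.

Consider the terms of the sum in \eqref{u}. For $j=m$ the coefficient is smooth near the origin. For $j=i<m$ the term is
\[
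S_{:i}\;E_{1,i}^{-1}\;(M_1)_{[i]}^{-1}\eta^i .
\]
For $j=m+i$, block inversion shows that, up to a term with smooth coefficients, it is
\[
S_{:j}\begin{bmatrix}-(S^{11})^{-1}S^{12}_{:i}\\ I\end{bmatrix}\;E_{2,i}^{-1}\;(M_2)_{[i]}^{-1}\,[\,-Z^{(i)},\ I\,]\,\eta^j,
\]
where $Z^{(i)}$ consists of the first $i$ rows of $Z$. By \eqref{gam},
\[
\gamma=\psi^\top\mathcal Q\psi+\ell^\top\psi+\ell_0,
\]
with $\mathcal Q$, $\ell$ and $\ell_0$ smooth in $(\theta,\omega)$ near the origin.

We claim that $\mathcal Q(0)$ is diagonal and positive definite. At the origin, the factor to the left of $E_{k,i}^{-1}$ consists of the columns $1,\dots,i$ or $m+1,\dots,m+i$ of $S_\star$. In both cases these columns are nonzero and orthogonal. The random vector to the right has components $\eta^j_n$ or $\eta^j_{m+n}-\eta^j_n$, for $n\le i$. Rows $n$ and $m+n$ of $S_\star$ and $S'_\star$ are supported on the columns $m+1-n$ and $2m+1-n$. So these components involve disjoint noise entries, and each has variance at least one. Terms with different $j$ are independent. This proves the claim.

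Thus $\gamma_0(\theta):=\psi^\top\mathcal Q(0)\psi$ is a posynomial with $\gamma_0\asymp\|\psi\|^2$. Using $\mathcal Q-\mathcal Q(0)=\mathcal O(\Delta)$ and $1+\|\psi\|\lesssim\Delta\|\psi\|^2$, we obtain
\begin{equation}\label{gapp}
\gamma=\gamma_0+\mathcal O(\Delta\gamma_0),\qquad\theta_l\partial_l\gamma=\theta_l\partial_l\gamma_0+\mathcal O(\Delta\gamma_0),\qquad\partial_\omega\gamma=\mathcal O(\gamma_0).
\end{equation}

\textbf{[Step (b)]: The cost.} Let $\chi_k$ be the superdiagonal part of $U_k$. Its entries are sums of components of $\theta$. To first order,
\[
S^{11}-P\approx(M_1-I+\chi_1)P,\qquad S^{22}-P\approx(M_2-I+\chi_2)P+S^{12}.
\]
By \eqref{Jform}, $J-\JL$ is a positive definite quadratic form $J_2(\chi,\omega)$ plus a smooth remainder of third order in $(\theta,\omega)$. Let $\omega_\star(\theta)$ be the minimizer of $J_2$ over $\omega$, which is linear in $\theta$, and let $f(\theta)$ be the minimum.

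The sum \eqref{Jform} separates over matrix positions. Each entry of $\chi$ occupies its own position in $S$. It shares that position with at most one entry of $S^{12}$, and different entries of $\chi$ meet different entries of $S^{12}$. Hence $f$ is a positive combination of the squared entries of $\chi$. It is therefore a posynomial, and $f\asymp\|\theta\|^2$.

\textbf{[Step (c)]: Stationarity.} Put $\mathcal F:=f+\epsilon\gamma_0$. Its exponent set does not depend on $\epsilon$. The hypothesis and \eqref{gapp} give $\Delta\lesssim r$ and $\epsilon\gamma_0\lesssim r^2$. The equation $\partial_\omega J^\epsilon=0$ gives
\[
\omega-\omega_\star(\theta)=\mathcal O(\Delta^2+\epsilon\gamma_0).
\]
For small $r$ it follows that $\Delta\lesssim\|\theta\|+\epsilon\gamma_0$. Hence $\Delta^2\lesssim\mathcal F$ and $\omega-\omega_\star(\theta)=\mathcal O(\mathcal F)$. Consequently $\theta_l\partial_lJ=\theta_l\partial_lf+\mathcal O(\Delta\mathcal F)$. Together with \eqref{gapp}, the equations $\partial_lJ^\epsilon=0$ give $\theta_l\partial_l\mathcal F=\mathcal O(r\mathcal F)$. For small $r$, Lemma~\ref{posy} now yields $\Delta^2\lesssim\mathcal F(\theta)\lesssim\inf\mathcal F$.

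To bound the infimum, set every parameter equal to $\sigma\le1$. By homogeneity, $U_k=\Sigma^{-1}U(1,\dots,1)\Sigma$ with $\Sigma:=\diag(\sigma,\dots,\sigma^m)$. So $\|\psi\|\lesssim\sigma^{-(m-1)}$ and $\mathcal F\lesssim\sigma^2+\epsilon\sigma^{-2(m-1)}$. The choice $\sigma=\epsilon^{1/(2m)}$ gives $\inf\mathcal F\lesssim\epsilon^{1/m}$. \qed

\section{Proof of Theorem~\ref{small}}\label{appF}
\textbf{[Step (a)]: Coordinates.} Consider the controllers \eqref{ctrl} with
\[
G=\begin{bmatrix}0&1\\g_1&g_2\end{bmatrix},\qquad F=\begin{bmatrix}1&0\\f&\sigma\end{bmatrix},\qquad H\in\mathbb R^{2\times2}\text{ invertible},
\]
and put $p:=(g_1,g_2,H,f,\sigma)\in\mathbb R^8$. The first rows of $FH$ and $FGH$ are the rows of $H$. The first row of $FG^2H$ is $(g_1,g_2)H$, and the second row of $FH$ is $(f,\sigma)H$. So $p$ is a smooth function of the first three Markov parameters. Any second-order controller whose first three Markov parameters are close to those of such a controller is similar to one of this form. For $\sigma\ne0$ the controller is the IOH gain $K(p)=[FGF^{-1},\ FH]$. The map $p\mapsto K(p)$ is then a diffeomorphism onto an open set.

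The LQG controller is $(A+BF_\circ-H_\circ,\,H_\circ,\,F_\circ)$. Here $H_\circ=\diag(k,-k)$ with $0<k<1/2$ independent of $B$, and $F_\circ=-(I+B^\top P_\circ B)^{-1}B^\top P_\circ A$, where $P_\circ>0$ solves the control Riccati equation.

For $\tau=0$ the second row of $F_\circ$ vanishes. As $\beta\to0$, its first row divided by $\beta$ tends to $\frac23(-1,1)$. The state matrix tends to $\diag(\lambda,-\lambda)$, with $\lambda:=\frac12-k$. So for small $\beta>0$ the controller is observable from its first output and has coordinates $p_0$ with $f=\sigma=0$. Moreover $(g_1,g_2,H)\to(\lambda^2,0,0)$ as $\beta\to0$.

For fixed $\beta$ and small $\tau\ne0$, the LQG controller has coordinates $p_\tau$ close to $p_0$. Now $B$ and $F_\circ$ are invertible, so the last coordinate $\sigma_\tau$ of $p_\tau$ is nonzero. Thus $K(p_\tau)$ attains $\JL$. We put $\sigma_0:=0$.

\textbf{[Step (b)]: The regularizer.} Write $h=(F\bar\xi,\bar y,\bar w,\bar v)$. For $d=0$, the relaxed closed loop is
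\begin{align*}
u&=F(G\bar\xi+H\bar y), & \bar\xi(t+1)&=G\bar\xi+H\bar y+F^{-1}\delta_u,\\
y&=BF\bar\xi+A\bar y+\bar w-A\bar v, & \bar y(t+1)&=y+\delta_y,
\end{align*}
with $\bar w$ and $\bar v$ white. Since $\sigma F^{-1}$ is polynomial in $p$, the function $\varphi:=\sigma^2\gamma$ extends smoothly across $\sigma=0$. It is smooth in $(p,B)$ wherever $\left[\begin{smallmatrix}G&H\\BF&A\end{smallmatrix}\right]$ is Schur stable, including at singular $H$.

When $B$, $H$, $g_2$, $f$ and $\sigma$ vanish, $\varphi=1/(1-g_1^2)$. This expression and its derivative are positive at $g_1=\lambda^2$. We fix $\beta>0$ so small that $\varphi>0$ and $\partial_{g_1}\varphi>0$ at $p_0$ for $\tau=0$.

Changing $g_1$ by $s$ changes a single entry of $K$ by $s\sigma$, because $Fe_2e_1^\top F^{-1}=\sigma e_2e_1^\top$. For $p$ near $p_0$ and small $\tau$, therefore,
\begin{equation}\label{cube}
\|\nabla\gamma_K\|_F\gtrsim|\sigma|^{-3},\qquad\|\nabla_p\gamma\|\lesssim|\sigma|^{-3}.
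\end{equation}

\textbf{[Step (c)]: The cost.} The plant is stable. Hence $J$ is a quadratic functional of the stable, strictly proper Youla parameter $\mathsf Q$, which maps the uncontrolled output to $u$. Since $R=V_v=I$, we have $J-\JL\ge\|\mathsf Q-\mathsf Q_{\rm LQG}\|_{H_2}^2$. The Markov parameters of the controller are polynomials in those of $\mathsf Q$. By Step~(a), $J-\JL\gtrsim\|p-p_0\|^2$ near $p_0$ when $\tau=0$. So the Hessian of $J$ in $p$ is positive definite at $p_0$.

By continuity there are $\tau_0>0$ and an open ball $\mathcal B$ centered at $p_0$ such that the following hold on its closure for $|\tau|\le\tau_0$. The cost $J$ is strongly convex in $p$, with minimizer $p_\tau\in\mathcal B$. We have $\varphi>0$, and \eqref{cube} holds. Finally, $J(p_0)<\min_{\partial\mathcal B}J$.

If $p\in\mathcal B$ and $K(p)$ is stationary for $J^\epsilon$, then \eqref{basic} and \eqref{cube} give
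\begin{equation}\label{chain}
|\sigma-\sigma_\tau|\lesssim\|\nabla_pJ\|=\epsilon\|\nabla_p\gamma\|\lesssim\epsilon|\sigma|^{-3}\lesssim\|\nabla J(K(p))\|_F .
\end{equation}

\textbf{[Step (d)]: Conclusion.} For a), let $\mathcal B_+:=\{p\in\mathcal B:\sigma\sigma_\tau<0\}$. Take $K_0=K(p)$ with $p\in\mathcal B_+$ and $J(p)<\min_{\partial\mathcal B}J$. These gains form a nonempty open set. For small $\epsilon$ we also have $J^\epsilon(K_0)<\min_{\partial\mathcal B}J$.

Since $\gamma\to\infty$ as $\sigma\to0$, the set $\{p\in\mathcal B_+:J^\epsilon\le J^\epsilon(K_0)\}$ is compact. Its image under $K(\cdot)$ is thus open and closed in the initial sublevel set. By Lemma~\ref{conv}, it contains every PGM limit. On it $|\sigma-\sigma_\tau|\ge|\sigma_\tau|>0$, and \eqref{chain} proves a).

For b), letting $p\to p_0$ with $\sigma\neq0$ shows that $\inf_{\mathbb K}J=\JL$. So the global minimizers of $J^\epsilon$ satisfy $J(\Kb)\to\JL$ as $\epsilon\to0$. By Step~(c), their Markov parameters converge to those of the LQG controller. By Step~(a), $\Kb=K(p)$ with $p\in\mathcal B$ for small $\epsilon$. Now \eqref{chain} gives $\sigma^4\lesssim\epsilon$, and hence $\|\nabla J(\Kb)\|_F\gtrsim\epsilon|\sigma|^{-3}\gtrsim\epsilon^{1/4}$. \qed

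\end{document}
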